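# A Phase Transition with Critical Exponent 4/5 in the Recovery Time of Parallel Splitting Methods with Gaussian Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations a parallel Tseng–Mann method, without viscosity or inertial terms, needs to recover a signal from several Gaussian filters. The dimension tends to infinity first. The noise and the target accuracy are of the order of a small regularization weight $\lambda$, and the pooled sampling ratio $\Delta$ lies above the convex recovery threshold. The number of iterations is of order $\lambda^{-1}$ if $\Delta<1$, of order $\lambda^{-4/5}$ if $\Delta=1$, and of order $\log(1/\lambda)$ if $\Delta>1$. Under a directional differentiability condition, we find the error to leading order throughout a critical window of width $\lambda^{2/5}$. For cyclic selection or a single filter, which includes iterative soft thresholding, the limiting error curve and the recovery time are explicit.

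## 1. Introduction

In this article, $N$ is the length of an unknown signal $x$. For vectors of any length we put $\langle u,v\rangle=N^{-1}\sum_j u_jv_j$ and $\|u\|^2=\langle u,u\rangle$, so that $\|v-x\|^2$ is the mean-squared error. Operator norms are unaffected by this normalization. We also write $\|Y\|_F^2=N^{-1}\operatorname{tr}Y^TY$, $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$.

The common variational inclusion problem asks for $v$ such that $0\in(F_i+G_i)v$ for all $i\in[K]$. In signal recovery one observes $b_i=A_ix+\varepsilon_i$ through filters $A_i\in\mathbb R^{M\times N}$ and takes

$$F_iv=A_i^T(A_iv-b_i),\qquad G_i=\lambda\,\partial g, \tag{1}$$

where $g$ is a convex regularizer, usually the $\ell_1$ norm.

Mouktonglang et al. [1] proposed a method in which each filter produces a candidate by a step of Tseng's method [2] and a Mann step. The farthest candidate is accepted, as in [3]. After adding viscosity and inertial terms, they proved strong convergence when a common solution exists. Their second experiment shows an effect that their theorem does not address. With Gaussian filters and $M=N/2$, recovery took 2328–4474 iterations with one filter, 548–762 with two, and 138–154 with three. We ask what law governs the gain from additional filters.

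For proximal gradient methods, worst-case sublinear rates [4] and local linear rates [5] are known. Oymak et al. [6] obtained sharp time–data tradeoffs for projected gradient descent with a tuned constraint. Xiao and Zhang [7] showed, under a restricted eigenvalue condition, that gradually decreasing $\lambda$ avoids the slow initial phase of soft thresholding. Roulet et al. [8] related computational cost to the sharpness of the recovery problem. For unregularized least squares, Paquette et al. [9] found exact average-case rates, which are power laws for square matrices. Mean-field equations describe nonlinear first-order methods on bounded time intervals [10]. To our knowledge, these results do not give the recovery time of the penalized iteration near a square design, even for one filter.

Let $\Delta=\lim KM/N$, and let $\mathcal T$ be the number of iterations needed to reach an error of order $\lambda$. We assume Gaussian filters, a start independent of the filters, noise of order $\lambda$, and $\Delta$ above the recovery threshold. We omit the viscosity and inertial terms and let $N\to\infty$ before $\lambda\to0$. A common solution need not exist, and no single filter needs to determine $x$. The results are as follows.

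1. **Three phases** (Theorem 12). The time $\mathcal T$ has order $\lambda^{-1}$, $\lambda^{-4/5}$ or $\log(1/\lambda)$ according as $\Delta<1$, $\Delta=1$ or $\Delta>1$.
2. **A universal critical law** (Theorem 13). Suppose that $1-\Delta=w\lambda^{2/5}$ and that $g$ is uniformly directionally differentiable at $x$. To leading order, the error is then an explicit scalar multiple of the unregularized error along the same sequence of filters. The regularizer enters this multiple through one number $\kappa$.
3. **The exact constant** (Theorem 16). If, in addition, the filters are used cyclically or $K=1$, we compute the limit for every $w$. At $w=0$,
$$\mathcal T\sim\Big(\frac{R}{2\pi}\Big)^{1/5}\Big(\frac{5d}{4\beta\kappa\lambda}\Big)^{4/5}. \tag{2}$$
Here $d$ is the initial error, and $\beta,R$ are explicit functions of $K$ and the step sizes.

The first two results cover both farthest and cyclic selection. For farthest selection with $K\ge2$, we do not evaluate the leading constant.

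## 2. Preliminaries

The number $K$ is fixed, the entries of the $A_i$ are independent $\mathcal N(0,1/N)$ variables, and $KM/N\to\Delta$. Let $A$ be the stacked matrix, $H=A^TA$ and $\delta=1-\Delta$. Let $\Pi_\sigma$ be the spectral projection of $H$ for $[0,\sigma]$. We write $\gamma$ for a standard Gaussian vector in $\mathbb R^N$ and $Z$ for a standard Gaussian scalar. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

**Lemma 1** (see [12]). *Put $\sigma_\pm=(1\pm\sqrt\Delta)^2$. The following limits hold in probability.*

*(i) The spectral distribution of $H$ tends to the law $\mu$ with an atom of mass $\delta_+$ at zero and density $\sqrt{(\sigma_+-\sigma)(\sigma-\sigma_-)}/(2\pi\sigma)$ on $[\sigma_-,\sigma_+]$. If $\Delta>1$, the least eigenvalue of $H$ tends to $\sigma_-$.*

*(ii) With $y=\Delta/K$, we have $\|A_i\|\to1+\sqrt y$. If $y<1$, the least eigenvalue of $A_iA_i^T$ tends to $(1-\sqrt y)^2$, and its spectral distribution tends to the Marchenko–Pastur law $\nu_y$ of ratio $y$ and mean one. Moreover, $\int\sigma^{-1}d\nu_y=(1-y)^{-1}$.*

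Since $\sigma_-\le\delta^2$, the density gives, for bounded $\Delta$,

$$\delta_+\le\mu[0,\sigma]\le\delta_++C\sqrt\sigma,\qquad \mu[0,\sigma]\ge c\sqrt\sigma\quad\text{if }2\delta^2\le\sigma\le\tfrac12. \tag{3}$$

**Lemma 2** (see [13, 14]). *Let $\mathcal C_N$ be deterministic nonempty closed subsets of $\{\|u\|=1\}$, and let $\eta>0$. Then w.h.p.*
$$\min_{u\in\mathcal C_N}\|Au\|\ge\sqrt\Delta-\mathbb E\max_{u\in\mathcal C_N}\langle\gamma,u\rangle-\eta.$$

**Lemma 3** (see [15]). *For every $\eta>0$ there is $\theta>0$ with the following property. Let $V\subset\mathbb R^n$ be a random subspace with orthogonally invariant law and dimension at most $\theta n$. Let $f$ be 1-Lipschitz on the unit sphere, with mean $\bar f$, and let $Y$ be a fixed matrix with $\|Y\|\le1$. With probability tending to one as $n\to\infty$, uniformly in $f$ and $Y$,*
$$|f-\bar f|\le\eta\ \text{ on the unit sphere of }V,\qquad \|P_V(Y-n^{-1}(\operatorname{tr}Y)I)P_V\|\le\eta.$$

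The first assertion is Milman's form of Dvoretzky's theorem. The second has the same proof. For fixed unit vectors $u,u'$, the function $O\mapsto\langle YOu,Ou'\rangle$ is 2-Lipschitz on $SO(n)$ and has mean $n^{-1}(\operatorname{tr}Y)\langle u,u'\rangle$. Concentration and a union bound over a net give the claim.

**Lemma 4.** *Let $Y=Y(A)$ be symmetric, with $Y(AO)=O^TY(A)O$ for every orthogonal $O$ and $\|Y\|\le1$ w.h.p. If $u$ is deterministic with bounded norm, then $\langle u,Yu\rangle-\|u\|^2N^{-1}\operatorname{tr}Y\to0$ in probability.*

*Proof.* Given its spectrum, $Y$ is a Haar conjugate of a diagonal matrix. The difference therefore has conditional mean zero and conditional variance at most $2\|u\|^4\|Y\|^2/N$. □

## 3. Convergence Analysis

Subgradients and proximal maps refer to the normalized inner product. Put
$$\Gamma(u)=g(x+u)-g(x),\qquad\Gamma_0(u)=\max_{\xi\in\partial g(x)}\langle\xi,u\rangle\le\Gamma(u).$$

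**Assumption 5.** The function $g=g_N$ is convex and 1-Lipschitz. The function $g$, the signal $x$ and the start $v_0$ are deterministic, with $\|v_0-x\|\to d>0$ and $\mathbb E\Gamma_0(\gamma)\to\kappa>0$. The noise satisfies $\|\varepsilon_i\|\le C_0\lambda$ and is otherwise arbitrary.

Signals and starts that are independent of $A$ are covered by conditioning. Note that $\kappa\le1$. Following [11, 14], we use the recovery threshold
$$\Delta_*=\inf_{t\ge0}\limsup_{N\to\infty}\mathbb E\operatorname{dist}(\gamma,t\,\partial g(x))^2 .$$
The squared distance is at most $\|\gamma\|^2-2t\Gamma_0(\gamma)+t^2$. Hence $\Delta_*\le1-\kappa^2<1$.

**Assumption 6.** The ratio $\Delta$ lies in a fixed interval $[\Delta_0,\Delta_1]$ with $\Delta_0>\Delta_*$. If $K\ge2$, then $\Delta_1<K$.

**Assumption 7.** The parameters $\tau\ge0$, $\zeta>0$ and $\alpha\in[0,1)$ are fixed. With $\omega=(1-\alpha)\zeta$, they satisfy $\max\{\tau,\omega\}(1+\sqrt{\Delta_1/K})^2<1$.

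The last assumption is used only in the critical window.

**Assumption 8.** We have $\Delta_0<1<\Delta_1$ and $\delta=w\lambda^{2/5}$ for a fixed $w\in\mathbb R$. For every $\eta>0$ there is $h>0$ such that, for all large $N$, $\Gamma(u)\le\Gamma_0(u)+\eta\|u\|$ whenever $\|u\|\le h$.

> **Algorithm 1** (farthest selection). Given $v_k$, proceed as follows.
>
> **Step 1.** For $i\in[K]$, compute $h_k^i=\operatorname{prox}_{\tau\lambda g}(v_k-\tau F_iv_k)$ and $j_k^i=h_k^i-\tau(F_ih_k^i-F_iv_k)$.
>
> **Step 2.** Compute $u_k^i=\alpha j_k^i+(1-\alpha)\operatorname{prox}_{\zeta\lambda g}(j_k^i-\zeta F_ij_k^i)$.
>
> **Step 3.** Choose $i_k$ maximizing $\|u_k^i-v_k\|$, and set $v_{k+1}=u_k^{i_k}$.

> **Algorithm 2** (cyclic selection). Use the same steps with $i_k=1+(k\bmod K)$.

Algorithm 1 is the method of [1] for (1), without viscosity and inertia. For $K=1$ the two algorithms coincide. If also $\tau=\alpha=0$, they reduce to the proximal gradient method.

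Write $e_k=v_k-x$, and define
$$\varphi(\sigma)=(1-\omega\sigma)(1-\tau\sigma+\tau^2\sigma^2),\qquad\psi(\sigma)=\frac{1-\varphi(\sigma)}{\sigma},\qquad\beta=\psi(0)=\tau+\omega,$$
$$T_i=\varphi(A_i^TA_i)=I-A_i^T\psi(A_iA_i^T)A_i .$$
Positive constants $c,C$ may depend on the fixed data in the assumptions, but not on $N$, $\lambda$ or $\Delta$. By Lemma 1, w.h.p. $c\le\varphi(\sigma)\le1-\omega\sigma$ and $\omega\le\psi(\sigma)\le C$ on $[0,\max_i\|A_i\|^2]$. Consequently,

$$c\|u\|^2\le\|T_iu\|^2\le\|u\|^2-\omega\|A_iu\|^2,\qquad\|u-T_iu\|\le C\|A_iu\|. \tag{4}$$

If $K\ge2$, we also have $\|u-T_iu\|\ge c\|A_iu\|$ w.h.p. We work on these events. Expanding the square, and using $\|A_iT_iu\|\le\|A_iu\|$ and Young's inequality, gives for all $u,p,q$

$$\|T_iu-p+A_i^Tq\|^2\le\|u\|^2-\tfrac\omega2\|A_iu\|^2-2\langle p,u\rangle+C(\|p\|^2+\|q\|^2). \tag{5}$$

**Lemma 9.** *Under Assumptions 5–7, each candidate satisfies*
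$$u_k^i-x=T_ie_k-\lambda p+A_i^Tq,\qquad\|p\|\le\beta,\quad\|q\|\le C\lambda, \tag{6}$$
*where, for every $u$,*
$$\langle p,e_k-u\rangle\ge\beta\big(\Gamma(e_k)-\Gamma(u)\big)-C(\|A_ie_k\|+\lambda). \tag{7}$$

*Proof.* Drop the indices on $v,e,h,j$, and put $H_i=A_i^TA_i$. Let $h'$ be the proximal point in Step 2. There are $\xi\in\partial g(h)$ and $\xi'\in\partial g(h')$ such that $h=v-\tau(F_iv+\lambda\xi)$ and $h'=j-\zeta(F_ij+\lambda\xi')$. Thus
$$j-x=(I-\tau H_i+\tau^2H_i^2)e-\tau(I-\tau H_i)(\lambda\xi-A_i^T\varepsilon_i),$$
$$u_k^i-x=(I-\omega H_i)(j-x)-\omega(\lambda\xi'-A_i^T\varepsilon_i).$$
This gives (6) with $p=\tau\xi+\omega\xi'$.

Both $h$ and $h'$ are within $C(\|A_ie\|+\lambda)$ of $v$. Since $g$ is convex and 1-Lipschitz,
$$\langle\xi,e-u\rangle\ge\Gamma(e)-\Gamma(u)-2\|v-h\|.$$
The same holds for $\xi',h'$, and (7) follows. □

**Lemma 10.** *Under Assumptions 5–7, there are constants $D_0\ge D_2\ge D_1$ such that w.h.p. both algorithms satisfy, for all $k,j\ge0$,*
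$$\|e_{k+K}\|^2\le\|e_k\|^2-c\|Ae_k\|^2-c\lambda\big(\|e_k\|-\tfrac12D_1\lambda\big), \tag{8}$$
$$\|e_{k+K}\|\le\max\{\|e_k\|-c\lambda,\ D_2\lambda\}, \tag{9}$$
$$\|e_{k+j}\|\le(\|e_k\|-c\lambda j)_++D_0\lambda. \tag{10}$$
*The underlying event does not depend on $\lambda$.*

*Proof.* We first show that w.h.p.
$$\Gamma(u)\ge c\|u\|-C\|Au\|\quad\text{for all }u. \tag{11}$$
Choose $t$ with $\limsup\mathbb E\operatorname{dist}(\gamma,t\partial g(x))^2<\Delta_0$. If $\|u\|=1$ and $\Gamma_0(u)\le c_1$, then
$$\langle\gamma,u\rangle\le\operatorname{dist}(\gamma,t\partial g(x))+tc_1.$$
For small $c_1>0$, Lemma 2 therefore gives $\|Au\|\ge c_2\|u\|$ on the cone $\{\Gamma_0(u)\le c_1\|u\|\}$. On this cone, (11) follows from $\Gamma(u)\ge-\|u\|$. Outside it, (11) follows from $\Gamma\ge\Gamma_0$.

Put $\Sigma^2=\sum_{l=k}^{k+K-1}\|A_{i_l}e_l\|^2$. By (4) and (6), $\|e_l-e_k\|\le C(\Sigma+\lambda)$ for $k\le l\le k+K$. Moreover,
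$$\|Ae_k\|\le C(\Sigma+\lambda).$$
For cyclic selection this holds because each index occurs in the block. For farthest selection with $K\ge2$, it follows from
$$c\|A_ie_k\|-C\lambda\le\|u_k^i-v_k\|\le C(\|A_{i_k}e_k\|+\lambda).$$

Apply (5)–(7) to the $K$ steps, taking $u=0$ in (7). We obtain
$$\|e_{k+K}\|^2\le\|e_k\|^2-\tfrac\omega2\Sigma^2-2K\beta\lambda\Gamma(e_k)+C\lambda(\Sigma+\lambda).$$
Now (11) and Young's inequality give (8).

If $\|e_k\|\ge D_1\lambda$, then (8) implies (9). Otherwise, (9) follows from $\|e_{l+1}\|\le\|e_l\|+C\lambda$. Iterating (9), and using this last bound for the remaining steps, proves (10). □

Fix $D\ge D_0$ and define the **recovery time**
$$\mathcal T=\min\{k:\|e_k\|\le D\lambda\}.$$
By (10), the error remains $O(\lambda)$ afterwards. Constants may now depend on $D$. Define also the **unregularized error** along the indices that the algorithm selects:
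$$\ell_0=e_0,\qquad\ell_{k+1}=T_{i_k}\ell_k .$$
Its norm is positive and nonincreasing, and (6) gives
$$\|e_k-\ell_k\|\le C\lambda k. \tag{12}$$

The indices $i_k$ depend on $A$. For fixed $\lambda$, however, we only consider products $W$ of the $T_i$ whose length is bounded independently of $N$. There are finitely many such products. Lemmas 3 and 4 therefore apply to all of them simultaneously, including the one selected.

The lower bound in the next lemma uses an estimate like Gao's for products of projections [16]. The upper bound adapts Nash's argument for heat kernel decay [17].

**Lemma 11.** *Under Assumptions 5–7, there is $c_0\in(0,\frac12]$ such that, for each fixed $k\ge1$, w.h.p.*
$$\min_{j\le k}\|e_j\|\ge\tfrac d3\,\mu[0,c_0/k]^{1/2}-C\lambda k. \tag{13}$$
*If $k\le\lambda^{-4/5}$, then also w.h.p.*
$$\|e_k\|\le C\big(\delta_+^{1/2}+k^{-1/4}\big). \tag{14}$$

*Proof.* We have $T_iz-u=T_i(z-u)-A_i^T\psi(A_iA_i^T)A_iu$. By (5),
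$$\|T_iz-u\|^2\le\|z-u\|^2+C\|Au\|^2.$$
Every product $W$ of length $k$ therefore satisfies $\|Wu-u\|^2\le Ck\|Au\|^2$. For small $c_0$, this gives $\|Wu\|\ge\|u\|/2$ on the range of $\Pi_{c_0/k}$. Hence $\|W\|_F^2\ge\operatorname{rank}(\Pi_{c_0/k})/(4N)$. Lemma 4 for $W^TW$, Lemma 1, the monotonicity of $\|\ell_j\|$ and (12) now give (13).

For (14), put $\varrho=\delta_+^{1/2}+k^{-1/4}$, so that $\lambda k\le\varrho$. Since $\|\Pi_\sigma W\|_F\le\|\Pi_\sigma\|_F$, Lemma 4 for $W^T\Pi_\sigma W$, together with (3) and (12), gives for each fixed $\sigma>0$
$$\|\Pi_\sigma e_j\|\le C(\varrho+\sigma^{1/4})\qquad(j\le k).$$

Consider the finitely many levels $a\in\{d,d/2,d/4,\dots\}$ with $a\ge C_2\varrho$. For each of them set $\sigma=(a/C_1)^4$. If $C_2\ge C_1$ are large, then $\sigma\le1$, $a\ge D_1\lambda$ and $\|\Pi_\sigma e_j\|\le a/2$. Whenever $j\le k$ and $\|e_j\|\ge a$, we get $\|Ae_j\|^2\ge\sigma\|e_j\|^2/2$. Then (8) yields
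$$\|e_{j+K}\|^2\le(1-c\sigma)\|e_j\|^2.$$

Thus, up to time $k$, the error passes from at most $2a$ to below $a$ within $C/\sigma$ steps. The sum of these times over all levels is at most $C(C_1/C_2)^4\varrho^{-4}$, which is at most $k$ when $C_2/C_1$ is large. Since $\|e_0\|\le2d$ for large $N$, some $j\le k$ has $\|e_j\|\le2C_2\varrho$. Now (10) gives (14). □

**Theorem 12.** *Let Assumptions 5–7 hold, and let $\lambda$ be sufficiently small. For both algorithms, the following hold w.h.p.*

*(i) If $\delta\ge-\lambda^{2/5}$, then*
$$c\Big(\lambda^{-4/5}+\frac{\sqrt{\delta_+}}{\lambda}\Big)\le\mathcal T\le C\Big(\lambda^{-4/5}+\frac{\sqrt{\delta_+}}{\lambda}\Big).$$

*(ii) If $\delta<-\lambda^{2/5}$, then*
$$c\big(\delta^{-2}+\log(1/\lambda)\big)\le\mathcal T\le C\delta^{-2}\log(1/\lambda).$$

*Proof.* For the upper bound in (i), use (14) at $k=\lfloor\lambda^{-4/5}\rfloor$ and then (10). In (ii), Lemma 1 gives $\|Au\|^2\ge c\delta^2\|u\|^2$. By (8), the squared error then contracts by a factor $1-c\delta^2$ every $K$ steps until the error is below $D_1\lambda$.

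For the lower bounds, let $1\le k\le c_1\min\{\delta^{-2},\lambda^{-4/5}\}$ with $c_1$ small. By (3) and (13), all errors up to time $k$ are at least $ck^{-1/4}-C\lambda k>D\lambda$. Since $\mathcal T\ge1$ for small $\lambda$,
$$\mathcal T\ge c_1\min\{\delta^{-2},\lambda^{-4/5}\}.$$
Using $\mu[0,\sigma]\ge\delta_+$ in (13) similarly gives $\mathcal T\ge c\sqrt{\delta_+}/\lambda$.

Finally, (4) and (6) give $\|e_{k+1}\|\ge c\|e_k\|-C\lambda$ with $c<1$. Hence $\|e_k\|\ge c^k\|e_0\|-C\lambda$, and $\mathcal T\ge c\log(1/\lambda)$. These three bounds imply the claims. □

We turn to the critical window. Below, $X=o(\lambda^a)$ means that for every $\eta>0$ and every sufficiently small $\lambda$, we have $|X|\le\eta\lambda^a$ w.h.p.

The idea is that the error soon lies close to a random subspace of small relative dimension. On such a subspace, Dvoretzky's theorem replaces $\Gamma$ by $\kappa\|\cdot\|$, and the resulting iteration can be solved exactly.

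**Theorem 13.** *Let Assumptions 5–8 hold. For either algorithm, define*
$$a_k=\Big(1-\beta\kappa\lambda\sum_{j=1}^k\frac1{\|\ell_j\|}\Big)_+,\qquad\widetilde{\mathcal T}=\min\{k:a_k=0\}.$$
*Then*
$$\sup_{k\ge0}\|e_k-a_k\ell_k\|=o(\lambda^{1/5}),\qquad\mathcal T-\widetilde{\mathcal T}=o(\lambda^{-4/5}).$$

*Proof.* Put $\tilde e_k=a_k\ell_k$. Then $\tilde e_{k+1}=\operatorname{prox}_{\beta\kappa\lambda\|\cdot\|}(T_{i_k}\tilde e_k)$, that is,
$$\tilde e_{k+1}=T_{i_k}\tilde e_k-\beta\kappa\lambda t_k,\qquad\|t_k\|\le1,\quad\langle t_k,\tilde e_{k+1}\rangle=\|\tilde e_{k+1}\|.$$
In particular,
$$\|\tilde e_{k+1}\|\le(\|\tilde e_k\|-\beta\kappa\lambda)_+. \tag{15}$$

*Step 1: preliminary bounds.* By (10), (12) and (14), for each fixed $\bar s$,
$$\|e_k\|+\|\ell_k\|\le C_{\bar s}(k+1)^{-1/4}\qquad(k\le\bar s\lambda^{-4/5}). \tag{16}$$
Use this at $k=\lfloor\lambda^{-4/5}\rfloor$ and then apply (15). It follows that $\widetilde{\mathcal T}\le k_1$ for a deterministic integer $k_1\le C\lambda^{-4/5}$. Summing (8) and (4) gives
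$$\sum_{k\le k_1}\big(\|Ae_k\|^2+\|A_{i_k}\ell_k\|^2\big)\le C. \tag{17}$$
Hence some $k_0\le\lambda^{-3/5}$ satisfies $\|Ae_{k_0}\|\le C\lambda^{3/10}$. By (12), also $\|A\ell_{k_0}\|\le C\lambda^{3/10}$.

*Step 2: replacing the regularizer.* Fix $\eta>0$. Choose $\sigma>0$, depending on $\eta$ but not on $\lambda$, so that w.h.p. $\operatorname{rank}\Pi_\sigma\le\theta N$ for small $\lambda$, with $\theta$ as in Lemma 3.

For each product $W$ of length at most $k_1$, including the empty product, the subspace $V_W=W\operatorname{ran}\Pi_\sigma$ has an orthogonally invariant law. The function $\Gamma_0$ is positively homogeneous and 1-Lipschitz, and its spherical mean tends to $\kappa$. Lemma 3 therefore gives, w.h.p., for all these $W$ and all $u$,
$$\big|\Gamma_0(u)-\kappa\|u\|\big|\le2\eta\|u\|+2\operatorname{dist}(u,V_W).$$

Write $\Psi(u)=\Gamma(u)-\kappa\|u\|$. Taking $W=I$ gives
$$-\Psi(e_k)\le2\eta\|e_k\|+2\sigma^{-1/2}\|Ae_k\|. \tag{18}$$
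For $\lambda^{-3/5}\le k\le k_1$, we have $\ell_k=W\ell_{k_0}$ for one of these products. Thus $\operatorname{dist}(\ell_k,V_W)\le\sigma^{-1/2}\|A\ell_{k_0}\|$. Also $\|\tilde e_k\|\le C\lambda^{3/20}$, so Assumption 8 applies to $\tilde e_k$ for small $\lambda$. Therefore
$$\Psi(\tilde e_k)\le3\eta\|\ell_k\|+C_\eta\lambda^{3/10}. \tag{19}$$
For earlier $k$ we use $\Psi(\tilde e_k)\le2\|\ell_k\|$. By (16), these earlier terms sum to at most $C\lambda^{-9/20}$.

*Step 3: comparison.* Let $z_k=e_k-\tilde e_k$. With $p_k,q_k$ from Lemma 9,
$$z_{k+1}=T_{i_k}z_k-\lambda(p_k-\beta\kappa t_k)+A_{i_k}^Tq_k.$$
Moreover,
$$\langle t_k,z_k\rangle\le\|e_k\|-\|\tilde e_k\|+2\|\tilde e_{k+1}-\tilde e_k\|,\qquad\|\tilde e_{k+1}-\tilde e_k\|\le C(\|A_{i_k}\ell_k\|+\lambda).$$
Apply (5), and apply (7) with $u=\tilde e_k$. This gives
$$\|z_{k+1}\|^2\le\|z_k\|^2+2\beta\lambda\big(\Psi(\tilde e_k)-\Psi(e_k)\big)+C\lambda\big(\|Ae_k\|+\|A_{i_k}\ell_k\|+\lambda\big).$$

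By (16), $\sum_{k\le k_1}(\|e_k\|+\|\ell_k\|)\le C\lambda^{-3/5}$. By (17) and the Cauchy–Schwarz inequality, $\sum_{k\le k_1}(\|Ae_k\|+\|A_{i_k}\ell_k\|)\le C\lambda^{-2/5}$. Since $z_0=0$, summation with (18) and (19) yields
$$\max_{k\le k_1}\|z_k\|^2\le C\eta\lambda^{2/5}+C_\eta\lambda^{1/2},$$
where $C$ does not depend on $\eta$. For $k>k_1$ we have $z_k=e_k$, and (10) gives $\|z_k\|\le\|z_{k_1}\|+D_0\lambda$. This proves the first assertion.

By (10) and (15),
$$\mathcal T\le\widetilde{\mathcal T}+1+\frac{\|z_{\widetilde{\mathcal T}}\|}{c\lambda},\qquad\widetilde{\mathcal T}\le\mathcal T+1+\frac{D\lambda+\|z_{\mathcal T}\|}{\beta\kappa\lambda}.$$
The second assertion follows. □

It remains to compute $\|\ell_k\|$ for cyclic selection. Define

$$R=\begin{cases}1/\beta,&K=1,\\[4pt]\dfrac{K-1}{2}\displaystyle\int\frac{1+\varphi}{1-\varphi}\,d\nu_{1/K},&K\ge2,\end{cases}\qquad r=R/K. \tag{20}$$

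For $K\ge2$ we write a sweep in Gauss–Seidel form, as is classical for Kaczmarz's method [18]. Let $B=AA^T$, with block diagonal part $B_d$ and strictly lower block triangular part $B_l$. Successive substitution gives
$$\Omega:=T_K\cdots T_1=I-A^TX^{-1}A,\qquad X=\psi(B_d)^{-1}+B_l .$$
Put $f=(1+\varphi)/(2\psi)$ and $J(B)=(B_l-B_l^T)/2$. Then
$$X=f(B_d)+\tfrac12B+J(B),\qquad f(B_d)\succeq cI,\quad\|X\|\le C. \tag{21}$$
Let $P_\sigma$ be the spectral projection of $B$ for $[0,\sigma]$.

**Lemma 14.** *Let $K\ge2$, and let Assumptions 5–8 hold. For every $\eta>0$ there is $\sigma>0$ such that, for all small $\lambda$, w.h.p. $\|P_\sigma(X-rI)P_\sigma\|\le\eta$.*

*Proof.* We choose $\sigma_1$ small, then $\sigma/\sigma_1$ small, and finally $\lambda$ small. By Lemma 1, $P_\sigma$ and $P_{\sigma_1}$ have ranks of order $\sqrt\sigma N$ and $\sqrt{\sigma_1}N$. We treat the three terms of (21). The compression of $B/2$ has norm at most $\sigma/2$.

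For the skew term, put $B'=B(I-P_{\sigma_1})$, so that $\|J(B)-J(B')\|\le C\sigma_1$. The law of $B$ is orthogonally invariant. Given $B'$ and the spectrum of $B$, the range of $P_\sigma$ is therefore a uniformly distributed subspace of $\ker B'$, of small relative dimension. The compression of $J(B')$ to $\ker B'$ is skew, so it has trace zero. Lemma 3 gives $\|P_\sigma J(B)P_\sigma\|\le C\eta$.

For the remaining term, put $Q=B_d^{-1/2}A$. By the polar decomposition of Gaussian matrices, $Q$ is independent of $B_d$. Each block of $B_d$ has an orthogonally invariant law, and w.h.p. its spectrum lies in $[c,C]$.

Let $V$ be the spectral subspace of $QQ^T$ for $[0,\sigma_1]$. The min–max principle gives $\dim V\le\operatorname{rank}P_{C\sigma_1}$. Thus the projections of $V$ to the $K$ blocks have small relative dimension, and they are independent of $B_d$. Apply Lemma 3 in each block, rotating the matrix instead of the subspace. For each of the functions $h(t)=1/t$ and $h(t)=f(t)/t$, we get
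$$\Big|\langle z,h(B_d)z\rangle-\|z\|^2\int h\,d\nu_{1/K}\Big|\le C\eta\|z\|^2\qquad(z\in V).$$

Let $u\in\operatorname{ran}P_\sigma$ and $z=B_d^{1/2}u$. Then $\|Q^Tz\|^2\le\sigma\|u\|^2$, so $\operatorname{dist}(z,V)\le\sqrt{\sigma/\sigma_1}\,\|u\|$. The last display therefore also holds for this $z$, with a larger $C$. Dividing its two instances gives
$$\frac{\langle u,f(B_d)u\rangle}{\|u\|^2}=\frac{\int f(t)t^{-1}\,d\nu_{1/K}}{\int t^{-1}\,d\nu_{1/K}}+O(\eta)=r+O(\eta).$$
Since $f(B_d)$ is symmetric, the lemma follows after rescaling $\eta$. □

For $s>0$, define the positive, continuous and decreasing function
$$E_w(s)=d\,\Big[\mathbb E\big(w+Z\sqrt{R/s}\,\big)_+\Big]^{1/2}.$$

**Lemma 15.** *Under Assumptions 5–8, Algorithm 2 satisfies*
$$\|\ell_{\lfloor s\lambda^{-4/5}\rfloor}\|=\lambda^{1/5}E_w(s)+o(\lambda^{1/5}),$$
*uniformly for $s$ in compact subsets of $(0,\infty)$.*

*Proof.* By monotonicity of $\|\ell_k\|$ and continuity of $E_w$, it suffices to treat $k=Kn$ with $n=\lfloor s\lambda^{-4/5}/K\rfloor$ and $s$ fixed. By Lemma 4, we may replace $\|\ell_k\|$ by $d\|\Omega^n\|_F$, where $\Omega=T_K\cdots T_1$.

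Under the substitution $\sigma=\lambda^{4/5}y$, the measure $\lambda^{-2/5}\mu$ converges on bounded intervals to a measure $\mu_w$. It has an atom $w_+$ at zero and density $\sqrt{y-w^2/4}/(\pi y)$ for $y>w^2/4$. Its Laplace transform is
$$\int e^{-ty}\,d\mu_w(y)=\mathbb E\big(w+Z\sqrt{2/t}\,\big)_+. \tag{22}$$
Indeed, both sides tend to $w_+$ as $t\to\infty$, and both have derivative $-e^{-tw^2/4}/(2\sqrt\pi\,t^{3/2})$.

If $K=1$, then $\|\Omega^n\|_F^2\to\int\varphi^{2n}d\mu$ as $N\to\infty$. Since $\varphi(\sigma)\le e^{-\omega\sigma}$, dominated convergence and (22) with $t=2\beta s$ prove the claim.

Let $K\ge2$. Fix a large $\Lambda$ and put $\Pi=\Pi_{\Lambda/n}$. We estimate the two terms of
$$\|\Omega^n\|_F^2=\|\Omega^n(I-\Pi)\|_F^2+\|\Omega^n\Pi\|_F^2.$$

*The first term.* With $y=X^{-T}Au$, (21) gives
$$\|\Omega^Tu\|^2=\|u\|^2-2\langle f(B_d)y,y\rangle\le\|u\|^2-c\|Au\|^2.$$
The sequence $\|A(\Omega^T)^j\|_F$ is nonincreasing. Summing over $\lfloor n/2\rfloor\le j\le n$, and using (16) and Lemma 4, we get
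$$n\|A(\Omega^T)^n\|_F^2\le C\|\Omega^{\lfloor n/2\rfloor}\|_F^2\le C_s\lambda^{2/5}.$$
Consequently,
$$\|\Omega^n(I-\Pi)\|_F^2\le\frac n\Lambda\|A(\Omega^T)^n\|_F^2\le\frac{C_s}{\Lambda}\lambda^{2/5}. \tag{23}$$

*The second term.* Fix $\eta>0$, take $P=P_\sigma$ from Lemma 14, and let $\lambda$ be so small that $\Lambda/n\le\min\{\sigma,r\}$. For a unit vector $u\in\operatorname{ran}\Pi$, set
$$u_j=\Omega^ju,\quad y_j=X^{-1}Au_j,\qquad\bar u_j=(I-H/r)^ju,\quad\bar y_j=A\bar u_j/r.$$
Then $\bar y_j\in\operatorname{ran}P$, and
$$\|\bar y_j\|\le C(\Lambda/n)^{1/2},\qquad\|\bar y_{j+1}-\bar y_j\|\le C(\Lambda/n)^{3/2}.$$
With $A^\dagger$ the pseudoinverse, decompose
$$(X-rI)\bar y_j=\rho_j+A\chi_j,\qquad\rho_j=P(X-rI)\bar y_j,\quad\chi_j=A^\dagger(I-P)(X-rI)\bar y_j.$$
Here $\|\rho_j\|\le\eta\|\bar y_j\|$ and $\|A^\dagger(I-P)\|\le\sigma^{-1/2}$.

Put $z_j=u_j-\bar u_j-\chi_j$ and $\hat y_j=y_j-\bar y_j$. Then
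$$Az_j=X\hat y_j+\rho_j,\qquad z_{j+1}=z_j-A^T\hat y_j-(\chi_{j+1}-\chi_j).$$
By (21),
$$\|z_j-A^T\hat y_j\|^2=\|z_j\|^2-2\langle f(B_d)\hat y_j,\hat y_j\rangle-2\langle\rho_j,\hat y_j\rangle\le\|z_j\|^2+C\|\rho_j\|^2.$$
Induction gives
$$\|z_n\|\le\|\chi_0\|+C\Big(\sum_{j<n}\|\rho_j\|^2\Big)^{1/2}+\sum_{j<n}\|\chi_{j+1}-\chi_j\|.$$
Hence
$$\big\|\big(\Omega^n-(I-H/r)^n\big)\Pi\big\|\le C\eta\sqrt\Lambda+C_{\eta,\Lambda}\,n^{-1/2}.$$

By (3), $\|\Pi\|_F\le C_{s,\Lambda}\lambda^{1/5}$. Since $\eta$ is arbitrary,
$$\lambda^{-2/5}\|\Omega^n\Pi\|_F^2=\int_{[0,\Lambda K/s]}e^{-2sy/R}\,d\mu_w(y)+o(1).$$
Let $\Lambda\to\infty$, and use (22) and (23). □

**Theorem 16.** *Let Assumptions 5–8 hold, and use Algorithm 2, or Algorithm 1 with $K=1$. Let $s_*$ be the unique solution of $\beta\kappa\int_0^{s_*}E_w(t)^{-1}dt=1$. Then*
$$\mathcal T=s_*\lambda^{-4/5}+o(\lambda^{-4/5}).$$
*For every $s_0>0$, uniformly in $s\ge s_0$,*
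$$\lambda^{-1/5}\|e_{\lfloor s\lambda^{-4/5}\rfloor}\|=E_w(s)\Big(1-\beta\kappa\int_0^s\frac{dt}{E_w(t)}\Big)_++o(1).$$
*In particular, at $\Delta=1$ formula (2) holds, and the limiting error curve is*
$$d\Big(\frac{R}{2\pi s}\Big)^{1/4}\Big(1-(s/s_*)^{5/4}\Big)_+ .$$

*Proof.* The function $1/E_w$ is positive and increasing, so $s_*$ exists and is unique. By Lemma 15,
$$\lambda\sum_{j\le s\lambda^{-4/5}}\frac1{\|\ell_j\|}=\int_0^s\frac{dt}{E_w(t)}+o(1)$$
uniformly for bounded $s$. The indices with $j\lambda^{4/5}$ near zero contribute little, because $1/\|\ell_j\|$ is nondecreasing. Substitute this into Theorem 13. For $w=0$, use $\mathbb EZ_+=(2\pi)^{-1/2}$ and integrate. □

The two slow phases come from holding $\lambda$ fixed. The known remedy of continuation [7] removes them in the parallel setting too, for every ratio allowed by Assumption 6.

**Proposition 17.** *Under Assumptions 5–7, there is $q\in(0,1)$ with the following property. Let $\lambda\le\frac12$, and use the weight $\lambda_n=\max\{\lambda,q^n\}$ in steps $nK,\dots,nK+K-1$ of either algorithm. Then w.h.p. $\mathcal T\le C\log(1/\lambda)$.*

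*Proof.* Estimate (9) holds on each block with $\lambda_n$ in place of $\lambda$. With $c$ as in (9), put $D_3=\max\{2d,D_2+c\}$ and $q=1-c/D_3$. If $\|e_{nK}\|\le D_3\lambda_n$, then
$$\|e_{(n+1)K}\|\le(D_3-c)\lambda_n\le D_3\lambda_{n+1}.$$
The bound holds for $n=0$, and hence for all $n$. Once $\lambda_n=\lambda$, (10) gives recovery in a bounded number of further steps. □

## 4. Application to Signal Recovery Problem

Take $g(v)=N^{-1}\sum_j|v_j|$. Then (1) describes one LASSO problem for each filter.

**Corollary 18.** *Suppose that the fraction of nonzero entries of $x$ tends to $\rho<1$, and that the start and the noise are as in Assumption 5. Then that assumption holds, with*
$$\kappa=(1-\rho)\sqrt{2/\pi},\qquad\Delta_*=\inf_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\mathbb E(|Z|-t)_+^2\big\}.$$
*The condition on $\Gamma$ in Assumption 8 holds if*
$$\lim_{h\downarrow0}\limsup_{N\to\infty}N^{-1}\#\{j:0<|x_j|\le h\}=0.$$
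*In that case, iterative soft thresholding with a square Gaussian matrix and step $\zeta<1/4$ has recovery time*
$$\mathcal T=\frac{1+o(1)}{\zeta\,(2\pi)^{1/5}}\Big(\frac{5d}{4\kappa\lambda}\Big)^{4/5}.$$

*Proof.* The elements of $\partial g(x)$ equal $\operatorname{sign}x_j$ on the support of $x$ and are arbitrary in $[-1,1]$ elsewhere. This gives $\kappa$ and $\Delta_*$.

Let $\pi_h$ be the fraction of indices with $0<|x_j|\le h$. Then
$$\Gamma(u)-\Gamma_0(u)\le\frac2N\sum_{x_j\ne0}(|u_j|-|x_j|)_+\le2\sqrt{\pi_h}\,\|u\|+\|u\|^2/h,$$
which verifies the condition on $\Gamma$. The last assertion is (2) with $K=1$, $\tau=\alpha=0$ and $R=1/\zeta$. □

Here $\Delta_*$ is the Donoho–Tanner threshold for basis pursuit [11, 19]. Algorithm 1 thus reaches error $O(\lambda)$ whenever the pooled ratio exceeds this threshold, although each step uses only one filter's update.

We now return to Experiment 24 of [1], where $N=2000$ and $M=1000$. In our normalization, $\lambda=1/2000$, the noise is at most about $\lambda$, and the stopping tolerance is about $14\lambda$. The step sizes give $\tau\approx0.309$, $\omega\approx0.257$ and $\beta\approx0.566$. One, two and three filters fall into the three different phases of Theorem 12.

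| Filters | $\Delta$ | Scale from Theorem 12 | Iterations reported in [1] |
|---|---|---|---|
| 1 | $1/2$ | $(\beta\lambda)^{-1}\approx3500$ | 2328–4474 |
| 2 | $1$ | $(\beta\lambda)^{-4/5}\approx690$ | 548–762 |
| 3 | $3/2$ | a constant times $\log(1/\lambda)$ | 138–154 |

For two filters, (20) gives $R\approx3.7$. With 100 nonzero entries, (2) becomes $\mathcal T\approx920\,d^{4/5}$. This is about 640 for a start with entries uniform on $[0,1]$, and about 950 for a standard Gaussian start. The reported counts are 564–629.

This comparison is only indicative. The law of the start is not specified in [1], and the experiment has finite $N$ with $\lambda=1/N$. It also uses farthest selection, inertia and viscosity, whereas (2) is proved for cyclic selection without these terms.

## 5. Conclusions

For Gaussian filters above the recovery threshold, with a small fixed weight $\lambda$ and noise of order $\lambda$, the pooled sampling ratio determines the order of the recovery time. At ratio one, the unregularized error decays like $k^{-1/4}$, while the regularizer removes error at a speed of order $\lambda$. The two effects balance at $k\asymp\lambda^{-4/5}$, and Theorems 13 and 16 describe this balance to leading order. We have not evaluated the constant for farthest selection with $K\ge2$, and we have not treated joint limits in $N$ and $\lambda$.
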